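# Local Solutions of the Dynamic Programming Equations with One Undetectable Neutral Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dynamic Programming Equations (DPE) of the discrete-time nonlinear regulator near an equilibrium. Navasca obtained smooth local solutions when the linear-quadratic part of the problem is stabilizable and detectable. For $C^\infty$ data we keep her other assumptions and allow the cost to leave one mode on the unit circle undetected. This mode may be a simple eigenvalue $\pm1$, or a simple conjugate pair that are not roots of unity. The Hamiltonian dynamics is then not hyperbolic.

We assume strict dissipativity of finite order $d$, which holds, for example, for an analytic cost that is positive off the origin. We prove that $d$ is even and that the local optimal cost is a $C^2$ solution of the DPE, with a unique $C^1$ stabilizing optimal feedback. If $d\equiv2\pmod4$, both are $C^\infty$. If $d\equiv0\pmod4$, the optimal cost is $C^{d/2}$ but not $C^{d/2+1}$, and it is $C^\infty$ off a Lipschitz graph of codimension one or two.

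The restriction on the undetected modes is close to necessary. For every other configuration on the unit circle, except a single Jordan block, which we leave open, some polynomial cost makes the optimal cost nondifferentiable arbitrarily near the origin.

## 1. Introduction

The nonlinear regulator problem asks for a feedback that brings a control system to an equilibrium at the least total cost. In discrete time, the optimal cost and the optimal feedback are sought as solutions of the DPE. Their smoothness is what justifies computing them by series expansion. The usual theory requires the quadratic part of the cost to detect every mode that does not decay by itself. This fails, for instance, when an integrator or an undamped oscillator is penalized only by terms of degree four or more.

Al'brekht [1] found power series solutions in continuous time, and Lukes [11] proved the corresponding existence theorem. Navasca [14, Theorem 3.1.1] carried both steps over to discrete time under stabilizability and detectability, and treated noninvertible Hamiltonian dynamics in [14, Chapter 4] and [15]. The same two hypotheses remain in recent versions of the method [5, 10]. They make the Hamiltonian fixed point hyperbolic, so that its stable manifold gives the gradient of the optimal cost. It is well known that undetected modes outside the unit circle do not destroy hyperbolicity. Undetected modes on the circle do.

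Several works treat nonhyperbolic situations. Krener [9] solved the continuous-time equation when the neutral modes come from an uncontrolled exosystem, as in output regulation. In our problem the neutral mode is controllable and has to be brought to rest. Miller [13] reduces a continuous-time, finite horizon Pontryagin system near a cusp to a center manifold and studies its extremals. Stable manifolds of parabolic points and tori were constructed by Baldomá, Fontich and Martín [4] and by Cufí-Cabré and Fontich [6, 7]. With one state and eigenvalue $1$, our Hamiltonian map has a nilpotent parabolic point of the kind studied in [6]. We take from these papers the plan of correcting an approximate solution of high order. To our knowledge, the smoothness of the optimal cost on a full neighborhood, in the presence of an undetected controllable neutral mode, has not been determined.

Our main result, Theorem 3.1, determines it in any dimension, for $C^\infty$ data with one such mode (a simple eigenvalue $\pm1$, or a simple pair that are not roots of unity). Detectability is replaced by strict dissipativity of finite order. No invertibility or Diophantine condition is needed. The $C^\infty$ case of Navasca's theorem is contained in the case of order two. For finitely differentiable data her statement is not superseded.

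The paper is arranged as follows. In Section 2 we reduce the DPE, degree by degree, to a scalar equation, and solve it formally. In Section 3 we state the main result and prove it by value iteration. In Section 4 we show that a second neutral mode, or a resonant one, can destroy differentiability. Section 5 gives an example in which the data are analytic and the optimal cost is $C^\infty$, but its series diverges.

## 2. Formal Solution of the DPE with a Neutral Mode

### 2.1 Preliminaries

We write $C^{r,1}$ for functions with Lipschitz $r$th derivative, and $O(j)$ for terms of order at least $j$ in all variables. The letters $c$ and $C$ denote positive constants.

Let $\Phi(x,\zeta)$ be $C^2$, with $\Phi(0)=0$, $D\Phi(0)=0$ and $\Phi_{\zeta\zeta}(0)$ invertible. For small $x$ there is a unique small critical point $\zeta(x)$. We put $\operatorname{stat}_\zeta\Phi=\Phi(x,\zeta(x))$. The Implicit Function Theorem and Taylor's formula give three rules.

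* **(S1)** If $\Phi$ is $C^r$, $C^{r,1}$ ($r\ge2$) or analytic, so is $\operatorname{stat}_\zeta\Phi$, since its gradient is $\Phi_x(x,\zeta(x))$. The critical point loses at most one derivative. The same holds near any nondegenerate critical point.
* **(S2)** Variables may be eliminated one nondegenerate group at a time.
* **(S3)** Let $\Delta\in C^2$ satisfy $\Delta=O(j)$ and $D\Delta=O(j-1)$, with $j\ge3$. Adding $\Delta$ to $\Phi$ moves the critical point by $O(|x|^{j-1})$ and changes the stationary value by $\Delta(x,\zeta(x))+O(|x|^{2j-2})$.

We also use the standard interpolation inequality. Suppose that, on the ball of radius $\tau$ about $x$, we have $|\chi|\le M_0$ and $D^{r-1}\chi$ has Lipschitz constant $M_r$. Then
$$|D^i\chi(x)|\le C(\tau^{-i}M_0+\tau^{r-i}M_r),\qquad i<r. \tag{2.1}$$

### 2.2 The Optimal Control Problem

We minimize $\sum_{k\ge0}l(x_k,u_k)$ subject to $x^+=f(x,u)$, where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The data are $C^\infty$ near $0$, with
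$$f=Ax+Bu+O(2),\qquad l=l^{[2]}+O(3),\qquad l^{[2]}=\tfrac12x'Qx+x'Su+\tfrac12u'Ru .$$
The DPE for the optimal cost $\pi$ and the optimal feedback $\kappa$ are
$$\pi(x)=\pi(f(x,u))+l(x,u),\qquad 0=\frac{\partial\pi}{\partial x}(f(x,u))\frac{\partial f}{\partial u}(x,u)+\frac{\partial l}{\partial u}(x,u),\qquad u=\kappa(x).$$
We make two assumptions.

**(A)** $l^{[2]}\ge0$, $R>0$, and $(A,B)$ is stabilizable.

**(D)** There are a continuous function $W$ and an integer $d\ge2$ such that, on a compact neighborhood $\mathcal N$ of $(0,0)$,
$$l(x,u)+W(f(x,u))-W(x)\ge c\,|(x,u)|^d .$$
The least $d$ for which this is possible is the *order* of the problem.

Condition (D) is strict dissipativity [3, 17] with a polynomial rate; see [8] for the linear-quadratic case. If $l$ is analytic and positive off the origin, it holds with $W=0$ by the Łojasiewicz inequality.

The *optimal cost* $\pi(x_0)$ is the infimum of the cost over trajectories that stay in $\mathcal N$. Summing (D) shows that such a trajectory either has cost $+\infty$ or tends to $0$.

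**Definition 2.1.** Let $\bar A=A-BR^{-1}S'$ and $\bar Q=Q-SR^{-1}S'$. The *neutral subspace* $E_c$ is the largest $\bar A$-invariant subspace of $\ker\bar Q$ on which all eigenvalues of $\bar A$ have modulus one. We write $A_c$ for the restriction of $\bar A$ to $E_c$.

Detectability of $(\bar A,\bar Q^{1/2})$, the pair that enters the Hamiltonian dynamics, implies $E_c=\{0\}$.

**Definition 2.2.** The problem has *at most one neutral mode* if one of the following holds:

* $E_c=\{0\}$;
* $\dim E_c=1$, so that $A_c=\pm1$;
* $\dim E_c=2$ and the eigenvalues $\mu,\bar\mu$ of $A_c$ are not roots of unity.

### 2.3 First Level

**Lemma 2.3.** *Assume (A). There are matrices $P\ge0$ and $K$ such that, with $v=(R+B'PB)^{1/2}(u-Kx)$,*
$$l^{[2]}(x,u)+\tfrac12(Ax+Bu)'P(Ax+Bu)-\tfrac12x'Px=\tfrac12|v|^2. \tag{2.2}$$
*The spectrum of $A+BK$ lies in the closed unit disk. Its spectral subspace for the unit circle is $E_c$, on which it equals $A_c$.*

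**Proof.** Replace $Q$ by $Q+\epsilon I$. The Riccati equation then has a stabilizing solution $P_\epsilon\ge0$, which gives the optimal cost [2]. As $\epsilon\downarrow0$, $P_\epsilon$ decreases to a solution $P$. The gains converge because $R>0$. This proves (2.2) and the bound on the spectrum.

Recall that a sequence $\sum_jp_j(k)\mu_j^k$, with polynomials $p_j$ and $|\mu_j|=1$, vanishes identically if it tends to $0$ in either time direction. Along an orbit of $A+BK$ in its unit circle subspace, (2.2) gives $\sum_{k\ge0}l^{[2]}\le\frac12x_0'Px_0$. Hence $\bar Qx_k=0$ and $Kx_k=-R^{-1}S'x_k$, so the orbit is an orbit of $A_c$.

Conversely, along a two-sided orbit of $A_c$ with $u=-R^{-1}S'x$, (2.2) gives $\sum_{k<0}|v_k|^2\le x_0'Px_0$. Hence $v_k\equiv0$. ∎

We replace $l$ by $l+\frac12f'Pf-\frac12x'Px$. This subtracts $\frac12x'Px$ from $\pi$ and $W$, and changes neither the optimal controls nor the order. We use $v$ as the control and split $x=(y,s)$ along the neutral and stable subspaces of $A+BK$. The problem becomes
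$$y^+=A_cy+B_cv+O(2),\qquad s^+=A_ss+B_sv+O(2),\qquad l=\tfrac12|v|^2+O(3). \tag{2.3}$$
The pair $(A_c,B_c)$ is controllable by (A). We choose Euclidean coordinates with $\|A_s\|\le\theta<1$. If $E_c=\{0\}$, then $W=-c|s|^2$ shows that (D) holds automatically, with $d=2$.

For the rest of this section suppose that there is exactly one neutral mode. We identify $E_c$ with $\mathbb R$ or $\mathbb C$, and $A_c$ with multiplication by $\mu$, so that $A_c$ is orthogonal. The closed group $\Gamma$ generated by $\mu$ is $\{1\}$, $\{\pm1\}$ or the unit circle.

### 2.4 Higher Levels: Reduction to the Neutral Mode

The next lemma performs a center manifold reduction and a Birkhoff normalization (compare [12]) directly on the DPE. The variables $Y,Z,\xi,\eta$ range over $E_c$.

**Lemma 2.4.** *There are $g>0$, a symmetric matrix $J$ and formal series*
$$G(x,\eta)=\eta\cdot y+\tfrac12\eta'J\eta+O(3),\qquad h(Y,\xi)=\xi\cdot A_cY-\tfrac g2|\xi|^2+O(3)$$
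*such that $h(A_cY,A_c\xi)=h(Y,\xi)$ and*
$$\operatorname{stat}_v\big[l(x,v)+G(f(x,v),\xi)\big]=\operatorname{stat}_{\eta,Y}\big[G(x,\eta)-\eta\cdot Y+h(Y,\xi)\big]. \tag{2.4}$$

**Proof.** To first order the critical points are $v=-B_c'\xi$, $\eta=A_c'\xi$ and $Y=y+J\eta$. The quadratic terms of (2.4) agree when
$$J-A_cJA_c'=B_cB_c'-gI .$$
Take $g=\operatorname{tr}(B_cB_c')/\dim E_c>0$. In the real case put $J=0$. In the complex case, conjugation by $A_c$ acts on traceless symmetric matrices as multiplication by $\mu^2\ne1$, so $J$ exists.

By (S3), the homogeneous terms $G^{[j]}$ and $h^{[j]}$, $j\ge3$, first enter (2.4) in degree $j$. With $\xi=A_c\eta$ and $Y=y+J\eta$, the equation of that degree is
$$G^{[j]}\circ\mathcal M-G^{[j]}-h^{[j]}(Y,A_c\eta)=\text{known terms}.$$
In the coordinates $(Y,\eta,s)$ the linear map $\mathcal M$ is
$$(Y,\eta,s)\mapsto\big(A_c(Y-g\eta),\ A_c\eta,\ A_ss-B_sB_c'A_c\eta\big).$$
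Since $A_c$ and $A_s$ have disjoint spectra, adding a linear function of $\eta$ to $s$ produces a coordinate $\sigma$ with $\sigma\mapsto A_s\sigma$.

Composition with $\mathcal M$ preserves the degree in $\sigma$. On terms of positive degree in $\sigma$ its eigenvalues have modulus less than one. On $(Y,\eta)$, the map $\mathcal M$ is the product of $A_c\oplus A_c$ and a commuting unipotent map. The generalized eigenspace for the eigenvalue $1$ therefore consists of polynomials in $(Y,\eta)$ invariant under $A_c\oplus A_c$. We cancel the component of the known terms in this space with $h^{[j]}$, and the rest with $G^{[j]}$. ∎

Fix $N\ge d+1$ and truncate $G$ and $h$ at degree $N$. For $C^{2,1}$ functions $\psi(x)$ and $\phi(Y)$ that are $O(3)$, define
$$\begin{aligned}
\mathcal T\psi(x)&=\operatorname{stat}_v[l(x,v)+\psi(f(x,v))],\\
\mathcal G\phi(x)&=\operatorname{stat}_{\eta,Y}[G(x,\eta)-\eta\cdot Y+\phi(Y)],\\
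\mathcal T_c\phi(Y)&=\operatorname{stat}_{\xi,Z}[h(Y,\xi)-\xi\cdot Z+\phi(Z)].
\end{aligned}$$
These are again $C^{2,1}$ and $O(3)$. Denote the critical $v$, $Y$ and $Z$ by $\kappa_\psi(x)$, $Y_\phi(x)$ and $F^c_\phi(Y)$, and put $F_\psi(x)=f(x,\kappa_\psi(x))$. These maps are $C^{1,1}$, and
$$\kappa_\psi=O(2),\qquad F_\psi=(A_cy,A_ss)+O(2),\qquad Y_\phi=y+O(2).$$

After truncation, (2.4) holds up to a smooth error $O(N+1)$. Add $-\xi\cdot Z+\phi(Z)$ to both sides and eliminate $(\xi,Z)$. Comparing the values and the critical $Z$ by (S2) and (S3) gives
$$\mathcal T\mathcal G\phi=\mathcal G\mathcal T_c\phi+O(N+1),\qquad Y_\phi\circ F_{\mathcal G\phi}=F^c_\phi\circ Y_{\mathcal T_c\phi}+O(N). \tag{2.5}$$

### 2.5 Solvability of the Reduced Equation

Eliminating $\xi$ gives $\mathcal T_c\phi(Y)=\operatorname{stat}_Z[L(Y,Z)+\phi(Z)]$, where
$$L=\tfrac1{2g}|Z-\mu Y|^2+O(3)$$
is analytic and $\Gamma$-invariant. A $\Gamma$-invariant function on $E_c$ is determined by its restriction to the real axis, and this restriction is even unless $\mu=1$.

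Put $Y=\rho\in\mathbb R$ and $Z=\mu\rho(1+z)e^{i\alpha}$, omitting $\alpha$ in the real case. Then $\rho^{-2}L$ is analytic in $(\rho,z,\alpha)$, and at $\rho=0$ it equals $|(1+z)e^{i\alpha}-1|^2/2g$. Eliminating $\alpha$ leaves an analytic function $\ell(\rho,z)$ with $\ell(0,z)=z^2/2g$. It is even in $\rho$ unless $\mu=1$. For the invariant functions $\phi$ used below,
$$\mathcal T_c\phi(\rho)=\operatorname{stat}_z[\rho^2\ell(\rho,z)+\phi(\rho+\rho z)],$$
where the critical point is found after dividing by $\rho^2$. Define
$$V(\rho)=\rho^2\ell(\rho,0),\qquad \phi_0(\rho)=-\int_0^\rho t\,\ell_z(t,0)\,dt .$$
Both extend to analytic invariant functions on $E_c$ that are $O(3)$. The function $V$ is the reduced cost of holding the amplitude at $\rho$. By the choice of $\phi_0$,
$$\rho^2\ell(\rho,z)+\phi_0(\rho+\rho z)-\phi_0(\rho)=V(\rho)+\tfrac12\rho^2z^2b(\rho,z), \tag{2.6}$$
with $b$ analytic and $b(0,z)=1/g$. Thus $\mathcal T_c\phi_0=\phi_0+V$, and $F^c_{\phi_0}$ maps each $\Gamma$-orbit into itself.

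**Lemma 2.5.** *The order is $d=2\nu$ with $\nu\ge2$, and $V=a\rho^{2\nu}+O(2\nu+1)$ with $a>0$.*

**Proof.** Let $j\ge3$ be the smaller of $d+1$ and the order of vanishing of $V$. Write $V=a\rho^j+O(j+1)$. Put $\psi_0=\mathcal G\phi_0$, $Y_0=Y_{\phi_0}$ and $\kappa_0=\kappa_{\psi_0}$. By (2.5) and (S3),
$$Y_0\circ F_{\psi_0}=F^c_{\phi_0}\circ Y_0+O(j-1), \tag{2.7}$$
$$l(x,v)+\psi_0(f(x,v))-\psi_0(x)=V(Y_0(x))+O(|x|^{j+1})+\Theta, \tag{2.8}$$
where $\frac14|v-\kappa_0(x)|^2\le\Theta\le|v-\kappa_0(x)|^2$.

Fix a small real $\rho\ne0$. Suppose that $Y_0(x_0)\in\Gamma\rho$ and $|s_0|\le|\rho|$. By (2.7), two steps of the feedback $\kappa_0$ leave $Y_0$ within $O(|\rho|^{j-1})$ of $\Gamma\rho$. The matrix $[A_cB_c,\ B_c]$ is onto. We may therefore change the two controls by $O(|\rho|^{j-1})$ so that $Y_0(x_2)\in\Gamma\rho$ exactly. The controls are $O(\rho^2)$, so $|s_1|,|s_2|\le|\rho|$.

Repeating this gives an infinite trajectory with $|x_k|$ comparable to $|\rho|$. Since $2j-2\ge j+1$, (2.8) shows that its long-run average cost is $a\rho^j+O(|\rho|^{j+1})$. By (D), this average is at least $c|\rho|^d$. Hence $j\le d$, and so $a\neq0$. Since $\rho$ may have either sign, $j$ is even and $a>0$.

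Conversely, (2.3) and convexity give
$$|s^+|^j\le\theta|s|^j+C\big(|x|^{2j}+|v-\kappa_0(x)|^j\big).$$
Together with (2.8), this shows that $W=\psi_0-|s|^j$ satisfies (D) with exponent $j$. Hence $d=j$. ∎

**Lemma 2.6.** *Let $\gamma=\sqrt{2a/g}/(\nu+1)$. There is an invariant function $\phi=\phi_0+\phi_1$, with $\phi_1=\gamma|Y|^{\nu+1}+O(\nu+2)$, such that $\mathcal T_c\phi-\phi$ is $O(N+1)$ and has gradient $O(N)$. If $\nu$ is odd, $\phi$ is analytic. If $\nu$ is even, $\phi$ is $C^{\nu,1}$ and smooth off $0$.*

*For some $\beta>0$, all small $Y$ and all $\delta$, the map $F^c=F^c_\phi$ satisfies*
$$\begin{gathered}|F^c(Y)|\le|Y|-3\beta|Y|^\nu,\qquad |DF^c(Y)\delta|\le|\delta|+C|Y\cdot\delta|,\\ |F^c(Y)\cdot DF^c(Y)\delta|\le|Y\cdot\delta|.\end{gathered}\tag{2.9}$$

**Proof.** By (2.6), the residual $\mathcal T_c\phi-\phi$ is
$$\operatorname{stat}_z\big[V(\rho)+\tfrac12\rho^2z^2b(\rho,z)+\phi_1(\rho+\rho z)-\phi_1(\rho)\big].$$
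For $\phi_1=\pm\gamma\rho^{\nu+1}+\cdots$ the critical point is $z=\mp\sqrt{2ag}\,\rho^{\nu-1}+O(\nu)$, and the residual is $O(2\nu+1)$. Adding $t\rho^j$ to $\phi_1$, with $j\ge\nu+2$, changes the residual by
$$\mp tj\sqrt{2ag}\,\rho^{j+\nu-1}+O(j+\nu).$$
Hence there are unique formal solutions $\phi_1^\pm=\pm\gamma\rho^{\nu+1}+\cdots$. We truncate them at degree $N$.

Use $\phi_1^+$ for $\rho\ge0$. For $\rho\le0$, use $\phi_1^+$ if $\nu$ is odd and $\phi_1^-$ if $\nu$ is even. The two half-lines do not interact, because $1+z>0$. If $\ell$ is even in $\rho$, then $\phi_1^+(-\rho)$ also comes from a formal solution, so by uniqueness the resulting function is even.

For odd $\nu$ we thus obtain an invariant polynomial on $E_c$. For even $\nu$ we obtain a piecewise polynomial, or a polynomial in $|Y|$, with no terms of degree below $\nu+1$. This gives the stated smoothness.

Write $\rho=Y$ in the real case and $\rho=|Y|$ in the complex case. Then $F^c(Y)=\omega(\rho)Y$, where $\omega$ is analytic on each closed half-line and
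$$|\omega|=1+z=1-\sqrt{2ag}\,|\rho|^{\nu-1}+O(\nu).$$
This proves the first inequality of (2.9). The second follows from
$$DF^c\delta=\omega\delta+\omega'(\rho)\,Y\,(Y\cdot\delta)/\rho .$$
For the third, differentiate $|F^c|^2=(\rho+\rho z)^2$. This gives
$$F^c\cdot DF^c\delta=(1+z)\,\frac{d(\rho+\rho z)}{d\rho}\;Y\cdot\delta,$$
and both scalar factors lie in $(0,1]$. ∎

Our approximate solution is $\psi=\mathcal G\phi$. Put $F=F_\psi$ and $Y=Y_\phi$. By (2.5) and (S3),
$$e:=\mathcal T\psi-\psi=O(N+1),\qquad Y\circ F-F^c\circ Y=O(N), \tag{2.10}$$
$$\psi=\mathcal G\phi_0+\gamma|y|^{\nu+1}+O(\nu+2), \tag{2.11}$$
where $\mathcal G\phi_0$ is analytic. By (S1), $\psi$ is analytic for odd $\nu$ and $C^{\nu,1}$ for even $\nu$. In either case, near $0$,
$$\psi\text{ is smooth on the cone }|s|<2|y|,\text{ with }D^i\psi=O(|x|^{-i})\text{ for all }i. \tag{2.12}$$
To see this, scale all variables in the definition of $\mathcal G\phi$ by $\lambda$ and divide by $\lambda^2$. As $\lambda\to0$, the bracket converges to its quadratic part in $C^\infty$ on compact subsets of $\{Y\ne0\}$. Hence $\lambda^{-2}\psi(\lambda x)$ has bounded derivatives of every order on compact subsets of $\{y\ne0\}$.

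When $E_c=\{0\}$, the recursion of Lemma 2.4 is that of [14, Chapter 2]. We then take $\psi=G$, and (2.10) holds with $Y$ absent.

## 3. Existence and Smoothness of the Local Solution

### 3.1 The Main Result

**Theorem 3.1.** *Let $f$ and $l$ be $C^\infty$ and satisfy (A) and (D), with order $d$. Suppose that there is at most one neutral mode. Then $d=2\nu$ is even, and $\nu=1$ exactly when $E_c=\{0\}$.*

*On a neighborhood of $0$ the optimal cost $\pi$ is $C^2$. The optimal control is unique and is given by a $C^1$ asymptotically stabilizing feedback $\kappa$, and $(\pi,\kappa)$ solves the DPE. Moreover, on this neighborhood:*

1. *If $\nu$ is odd, $\pi$ and $\kappa$ are $C^\infty$.*
2. *If $\nu$ is even, $\pi$ is $C^\nu$ and $\kappa$ is $C^{\nu-1}$. For some polynomial $\bar\pi$ and some $\gamma>0$,*
$$\pi(x)=\bar\pi(x)+\gamma|y|^{\nu+1}+O(|x|^{\nu+2}),$$
*so $\pi$ is not $C^{\nu+1}$ near $0$. Both $\pi$ and $\kappa$ are $C^\infty$ off a closed subset of the graph of a Lipschitz map $s\mapsto y$. This graph has codimension $\dim E_c$.*

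With a neutral mode the closed loop does not contract exponentially. We use instead that its trajectories decay like a power of time, while its tangent dynamics grows at most linearly. An error of high enough order is then summable along trajectories.

In Sections 3.2 and 3.3, read $\nu=2$ if $E_c=\{0\}$. Constants may depend on $N$, but not on the small number $\epsilon$ or on any iteration index.

### 3.2 Stability of the Approximate Closed Loop

Let $w(x)=\max(|Y(x)|,|s|)$. This function is Lipschitz and comparable to $|x|$. Let $\mathcal B(x)$ be the closed ball of radius $w(x)^{\nu+1}$ about $F(x)$. By (2.3), (2.9) and (2.10), for small $x$,
$$w(\tilde x)\le w(x)-\beta w(x)^\nu\qquad\text{for all }\tilde x\in\mathcal B(x). \tag{3.1}$$
Define
$$\Omega_\epsilon=\{w<\epsilon\},\qquad \Omega^*_\epsilon=\Omega_\epsilon\cap\{|s|<|y|\}.$$
For small $\epsilon$, each of these sets contains $\mathcal B(x)$ whenever it contains $x$.

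**Lemma 3.2.** *Let $r\ge2$, $x_0\in\Omega_\epsilon$, $x_{k+1}\in\mathcal B(x_k)$ and $w_k=w(x_k)$. Then*
$$w_k^{\nu-1}\le\frac1{1+\beta k},\qquad \sum_k(1+k)^r\,w_k^{(r+1)\nu}\le Cw_0. \tag{3.2}$$
*Suppose also that $|x_{k+1}-F(x_k)|\le C_0w_k^{2p}$, where $p\ge(r+1)\nu$ and $N\ge4p$. Then, for $\epsilon$ small,*
$$\|DF(x_{k-1})\cdots DF(x_0)\|\le C(1+k). \tag{3.3}$$

**Proof.** By (3.1), $w_{k+1}^{1-\nu}\ge w_k^{1-\nu}+\beta$ and $\sum w_k^\nu\le w_0/\beta$. These two bounds give (3.2).

The map $Y\circ F-F^c\circ Y$ is $C^{1,1}$ and $O(N)$. By (2.1), its derivative is $O(|x|^{N/2})$. Let $\delta_{k+1}=DF(x_k)\delta_k$, $Y_k=Y(x_k)$ and $\zeta_k=DY(x_k)\delta_k$. Then
$$Y_{k+1}=F^c(Y_k)+O(w_k^{2p}),\qquad \zeta_{k+1}=DF^c(Y_k)\zeta_k+O(w_k^{2p}|\delta_k|).$$
Put $a_k=|\zeta_k|$ and $b_k=|Y_k\cdot\zeta_k|$, and let $c_k$ be the norm of the $s$-component of $\delta_k$. We have $|\delta_k|\le2(a_k+c_k)$. By (2.9) and (2.3),
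$$\begin{aligned}
b_{k+1}&\le b_k+Cw_k^{2p}|\delta_k|,\\
a_{k+1}&\le a_k+Cb_k+Cw_k^{2p}|\delta_k|,\\
c_{k+1}&\le\theta c_k+C\epsilon|\delta_k|.
\end{aligned}$$

Let $M_k=\max_{i\le k}|\delta_i|/(1+i)$. By (3.2), $b_i\le C(|\delta_0|+\epsilon M_k)$ for $i\le k$. Therefore
$$a_{k+1}+c_{k+1}\le C(1+k)(|\delta_0|+\epsilon M_k).$$
So $M_{k+1}\le\max(M_k,\ C|\delta_0|+C\epsilon M_k)$. For small $\epsilon$, induction gives $M_k\le2C|\delta_0|$. ∎

### 3.3 Convergence of Value Iteration

For an $r$-linear form $\Xi$ and a matrix $M$, write $\Xi[M]=\Xi(M\,\cdot,\dots,M\,\cdot)$.

**Lemma 3.3.** *Let $\sigma\in C^r$, $r\ge2$, and let $v=\kappa_\sigma(x)$ be a nondegenerate critical point of $\Phi=l+\sigma\circ f$. With $x^+=F_\sigma(x)$,*
$$D^r\mathcal T\sigma(x)=\mathcal R\big(x,v,D\sigma(x^+),\dots,D^r\sigma(x^+)\big).$$
*Here $\mathcal R$ is a polynomial in $\Phi_{vv}^{-1}$ and the derivatives of $f$, $l$ and $\sigma$ of order at most $r$, and its degree depends only on $r$. At this argument, the derivative of $\mathcal R$ in its last entry is $\Xi\mapsto\Xi[DF_\sigma(x)]$.*

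**Proof.** Differentiate $D\mathcal T\sigma=\Phi_x(x,\kappa_\sigma(x))$ repeatedly, using $D\kappa_\sigma=-\Phi_{vv}^{-1}\Phi_{vx}$. This gives $\mathcal R$.

For the last claim, replace $\sigma$ by its Taylor polynomial at $x^+$ and add $t\,\Xi(\,\cdot-x^+)^r/r!$. The critical point at $x$ does not move. At a nearby $\tilde x$, the $t$-derivative of the stationary value at $t=0$ is $\Xi(F_\sigma(\tilde x)-x^+)^r/r!$. Its $r$th derivative at $\tilde x=x$ is $\Xi[DF_\sigma(x)]$. ∎

We start value iteration at the approximate solution:
$$\pi_0=\psi,\qquad \pi_{j+1}(x)=\min\big\{l(x,v)+\pi_j(f(x,v)):\ |v-\kappa_\psi(x)|\le w(x)^{\nu+2}\big\}. \tag{3.4}$$
For these controls $f(x,v)$ lies in $\frac12\mathcal B(x)$, the concentric ball of half the radius. So the iteration is defined on $\Omega_\epsilon$, and also on $\Omega_\epsilon^*$ alone.

**Lemma 3.4.** *Let $r\ge2$. Take either $\Omega=\Omega^*_\epsilon$, or $\Omega=\Omega_\epsilon$ provided $\psi\in C^{r,1}$. Suppose that $N$ is large in terms of $r$ and $\nu$, and that $\epsilon$ is small. Then $\pi_j$ converges on $\Omega$ to a $C^r$ solution $\pi_\infty$ of the DPE, and $\pi_\infty-\psi=O(\nu+2)$. The corresponding closed loop map sends $x$ into $\mathcal B(x)$.*

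**Proof.** Write $w=w(x)$. In both cases the derivatives of $\psi$ up to order $r$, and their Lipschitz constants, are $O(w^{-r-1})$ on $\mathcal B(x)$. For $\Omega_\epsilon^*$ this is (2.12).

By Lemma 3.3 there is $\Lambda=\Lambda(r)$ with the following two properties.

* The first and second derivatives of $\mathcal R$ are $O(w^{r+1-\Lambda})$ at all arguments with $(x,v)$ small, derivatives of $\sigma$ of size $O(w^{-r-1})$, and $\Phi_{vv}\ge\frac12I$.
* The Lipschitz constant of $D^re$ is $O(w^{-\Lambda})$ within distance $w^2$ of $x\in\Omega$.

Choose
$$p=\Lambda+(r+1)\nu,\qquad N\ge(3r+2)p .$$
Then (2.1), applied at order $r+1$ with $\tau=w^{3p}$, gives $D^re=O(w^{2p})$ on $\Omega$.

*Step 1: uniform bounds.* We prove by induction that $\chi_j=\pi_j-\psi$ is $C^r$ on $\Omega$, with
$$|\chi_j|\le w^{(r+1)p},\qquad |D^r\chi_j|\le w^p. \tag{3.5}$$
This is clear for $j=0$. Assume it up to $j$. By (3.1) and (2.10),
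$$|\chi_{j+1}(x)|\le|e(x)|+\sup_{\mathcal B(x)}|\chi_j|\le Cw^{N+1}+w^{(r+1)p}(1-\beta w^{\nu-1})\le w^{(r+1)p}.$$

Next, (2.1) with $\tau=w^p$ gives
$$|D^i\chi_j|\le Cw(x)^{2p}\quad\text{on }\tfrac12\mathcal B(x),\qquad i<r. \tag{3.6}$$
So the function minimized in (3.4) has Hessian at least $\frac12I$, and its gradient at $\kappa_\psi(x)$ is $O(w^{2p})$. For $x\ne0$ its minimizer $\kappa_j(x)$ is therefore interior. With $F_j(x)=f(x,\kappa_j(x))$,
$$\kappa_j-\kappa_\psi=O(w^{2p}),\qquad F_j-F=O(w^{2p}). \tag{3.7}$$
By (S1), $\pi_{j+1}$ is $C^r$. If $0\in\Omega$, this holds there as well, since $\kappa_j$ is the unique small critical point.

Compare the arguments of $\mathcal R$ for $\pi_j$ and for $\psi$. By (3.6) and (3.7) they differ by $O(w^{2p-r-1})$, apart from the term $D^r\chi_j(F_j(x))=O(w^p)$ in the last entry. Taylor's formula and Lemma 3.3 give
$$D^r\chi_{j+1}(x)=D^r\chi_j(F_j(x))[DF(x)]+O(w^{2p-\Lambda}).$$
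Apply this repeatedly along $x_0=x$, $x_{k+1}=F_{j-k}(x_k)$, until $\chi_0=0$ is reached. By Lemma 3.2,
$$|D^r\chi_{j+1}(x)|\le C\sum_k(1+k)^rw_k^{2p-\Lambda}\le Cw^{p+1}\le w^p .$$
This closes the induction.

*Step 2: convergence below order $r$.* From (3.4),
$$|\pi_{j+i}-\pi_j|(x)\le\sup_{\mathcal B(x)}|\pi_{j+i-1}-\pi_{j-1}|.$$
Use this $j$ times, and then use (3.5) and (3.2). It follows that $\pi_j$ converges uniformly to a function $\pi_\infty$ with $|\pi_\infty-\psi|\le w^{(r+1)p}$.

By (2.1) and (3.5), the convergence holds locally in $C^{r-1}$. By uniform convexity, $\kappa_j$ and $F_j$ converge locally uniformly, to $\kappa_\infty$ and $F_\infty$. The limits satisfy the DPE and (3.7).

*Step 3: convergence at order $r$.* Let $\mathcal K(x)$ be the set of all limits of $D^r\pi_{j_i}(x^{(i)})$, where $j_i\to\infty$ and $x^{(i)}\to x$. By (3.5), this set is nonempty and has diameter at most $2w(x)^p$. Let $\bar d$ be the supremum of these diameters over $\Omega$.

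Passing to a subsequence in Lemma 3.3, we see that each element of $\mathcal K(x)$ has the form
$$\mathcal R\big(x,\kappa_\infty(x),D\pi_\infty(x^+),\dots,D^{r-1}\pi_\infty(x^+),\Xi\big),\qquad x^+=F_\infty(x),\quad\Xi\in\mathcal K(x^+).$$
This argument is within $O(w^p)$ of the argument for $\psi$.

Let $\Delta_0$ be a difference of two elements of $\mathcal K(x_0)$. Along the $F_\infty$-orbit of $x_0$ we obtain differences $\Delta_k$ of elements of $\mathcal K(x_k)$ such that
$$\Delta_k=\Delta_{k+1}[DF(x_k)]+O(w_k^{p-\Lambda}\,\bar d),\qquad|\Delta_k|\le2w_k^p.$$
Since $(1+k)^rw_k^p\to0$, Lemma 3.2 gives $|\Delta_0|\le C\epsilon\bar d$. Hence $\bar d=0$ for small $\epsilon$. Every $\mathcal K(x)$ is a single point, so $D^r\pi_j$ converges locally uniformly and $\pi_\infty\in C^r$. ∎

### 3.4 Proof of the Main Result (Theorem 3.1)

The claims about $d$ follow from Section 2.3 and Lemma 2.5.

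*Optimality.* Apply Lemma 3.4 on $\Omega_\epsilon$ with $r=2$. By (3.1), the feedback $\kappa_\infty$ is asymptotically stabilizing. Since $\pi_\infty=O(3)$, the function $l+\pi_\infty\circ f$ is uniformly convex in $v$ on a product of small balls $\mathcal N_1\subset\mathcal N$. So $\kappa_\infty$ is $C^1$, and on $\mathcal N_1$
$$l(x,v)+\pi_\infty(f(x,v))\ge\pi_\infty(x),$$
with equality only for $v=\kappa_\infty(x)$.

A trajectory of finite cost tends to $0$. If it stays in $\mathcal N_1$, summing this inequality shows that it costs at least $\pi_\infty(x_0)$, with equality exactly when it follows $\kappa_\infty$. If it leaves $\mathcal N_1$, then by (D) it costs at least $c+W(x_0)-W(0)$, which exceeds $\pi_\infty(x_0)$ for small $x_0$. Hence $\pi=\pi_\infty$ and $\kappa=\kappa_\infty$ near $0$.

This argument applies to every admissible choice of $r$ and $N$. It also identifies the limits on $\Omega^*_\epsilon$ with $\pi$ near $0$, because the iteration there is the restriction of the iteration on $\Omega_\epsilon$.

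*Smoothness.* Fix one small set $\Omega_\epsilon$ from the case $r=2$, and let $F_\pi$ be the optimal closed loop map. All its orbits in $\Omega_\epsilon$ tend to $0$. By the DPE and (S1), if $\pi$ is $C^r$ near $F_\pi(x)$, then near $x$ the cost $\pi$ is $C^r$ and $\kappa$ is $C^{r-1}$. So smoothness on any neighborhood of $0$ spreads to all of $\Omega_\epsilon$.

For odd $\nu$, Lemma 3.4 applies with every $r$. This proves part 1. For even $\nu$ it applies with $r=\nu$, and (2.11) gives the expansion in part 2. Since $\nu+1$ is odd, $|y|^{\nu+1}$ is not a polynomial, so $\pi$ is not $C^{\nu+1}$ near $0$.

*The singular set.* Let $\Sigma$ be the closed set of points of $\Omega_\epsilon$ whose orbit never enters the cone $|s|<|y|$. This cone is forward invariant. Every other orbit therefore enters each truncated cone of Lemma 3.4, whatever $r$ is. So $\pi$ and $\kappa$ are $C^\infty$ off $\Sigma$.

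We may assume that $F_\pi-\operatorname{diag}(A_c,A_s)$ has a Lipschitz constant $\delta$ with $\theta+2\delta<1-2\delta$. An orbit in $\Sigma$ has $|y_k|\le|s_k|$, so it is $O((\theta+2\delta)^k)$. If two orbits satisfy $|y_0-\tilde y_0|>|s_0-\tilde s_0|$, this inequality persists, and
$$|y_k-\tilde y_k|\ge(1-2\delta)^k|y_0-\tilde y_0|.$$
They cannot both lie in $\Sigma$. Hence $y$ is a $1$-Lipschitz function of $s$ on $\Sigma$, and $\Sigma$ lies in the graph of a Lipschitz extension of this function. ∎

## 4. Loss of Differentiability for Other Neutral Modes

Let $E_1\subset E_c$ be spanned by the real and imaginary parts of the eigenvectors of $A_c$. Let $A_1$ be the restriction of $A_c$ to $E_1$.

**Theorem 4.1.** *Let $A,B,Q,S,R$ satisfy (A), and suppose that $(E_1,A_1)$ is not of one of the three types in Definition 2.2. Then there is a polynomial $U\ge0$, with $U=O(4)$, such that the problem*
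$$f=Ax+Bu,\qquad l=l^{[2]}+U(x)$$
*satisfies (D) and has the following property. On no neighborhood of $0$ is the optimal cost differentiable, and on none is there a continuous optimal feedback.*

Thus, when $A_c$ is diagonalizable over $\mathbb C$, the optimal cost is differentiable near $0$ for all smooth higher order terms satisfying (D) *if and only if* there is at most one neutral mode. Theorems 3.1 and 4.1 leave only one case undecided. It is a single Jordan block of size at least two, for an eigenvalue $\pm1$ or for a conjugate pair that are not roots of unity.

The proof places two narrow valleys in the cost and forces a discontinuous choice between them, as at Skiba's indifference points [16].

**Proof.** *The cost.* Use the form (2.3), now without nonlinear terms in the dynamics. Write $y=(y_1,y_2)$, where $E_1=\{y_2=0\}$, and choose coordinates in which $A_1$ is orthogonal.

There is an $A_1$-invariant homogeneous polynomial $q(y_1)$, of degree $j\ge2$, that has zeros on the unit sphere and nonzero gradient at each of them. If $E_1$ is an orthogonal sum of two nonzero invariant subspaces, take the difference of the squared norms of the two components. Otherwise $A_1$ is a plane rotation of finite order $j\ge3$, and we take $q=\operatorname{Re}y_1^j$. Put
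$$U=\big(q(y_1)^2-|y_1|^{2j+6}\big)^2+|y_1|^{4j+22}+|y|^2|y_2|^2,\qquad t=\frac{q(y_1)}{|y_1|^{j+3}} .$$
The stage cost is $\lambda=\frac12|v|^2+U(y)$, and (D) holds with $W=-c|s|^2$. The valleys are the sets $t=\pm1$, $y_2=0$.

A trajectory of small cost that starts near $0$ stays near $0$. So the constraint $\mathcal N$ is inactive, and near $0$ the optimal cost is a function $\pi(y)$ of $y$ alone.

Suppose that $\pi$ is differentiable near $0$. Then the minimum in Bellman's equation is attained, and each minimizer satisfies
$$v=-B_c'\nabla\pi(y^+),\qquad \nabla\pi(y)=\nabla U(y)+A_c'\nabla\pi(y^+).$$
Since $A_c$ is invertible, the minimizer is unique, and hence continuous in $y$. It therefore suffices to rule out a continuous optimal feedback. Assume that one exists.

*Upper bounds.* Near $0$, the function $\sqrt U$ has a small Lipschitz constant. Put $\upsilon(y_1)=\sqrt{U(y_1,0)}$, which is $A_1$-invariant. By controllability, we can move from $y$ to $(A_1^n(y_1+\Delta),0)$ in $n$ steps at cost
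$$O\big(\upsilon(y_1)^2+|\Delta|^2+|y_2|^2\big).$$
First take $\Delta=0$. Then, in the frame rotating with $A_1$, follow any short curve from $y_1$ to $0$, advancing by arclength $\upsilon$ in each block of $n$ steps. Each block costs at most a constant times the integral of $\upsilon$ over its arc. Hence
$$\pi(y)\le C\Big(\upsilon(y_1)^2+|y_2|^2+\int\upsilon\Big). \tag{4.1}$$

Fix a small $\rho>0$, put $H=\rho^{2j+6}$, and consider the shell $\rho/2<|y_1|<2\rho$. In the shell, $\upsilon$ is comparable to $H(|t^2-1|+\rho^5)$, and $|\nabla t|\le C\rho^{-4}$. Where $|t|\le2$, the gradient of $t$ along the spheres $|y_1|=\text{const}$ has norm at least $c\rho^{-4}$.

From a point with $|t|\le2$, move along its sphere to the nearest valley. This takes length $O(\rho^4|t^2-1|)$. Then follow the valley to $0$, which takes length $O(\rho)$. On this curve
$$\int\upsilon\le CH\rho^4\big((t^2-1)^2+\rho^2\big).$$

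Call a state in the shell *low* if $\sqrt U<\rho H$. At a low state $|t^2-1|\le C\rho$ and $|y_2|\le CH$. Let $\mathcal A$ be an arc in $\{|y_1|=\rho,\ y_2=0\}$ along which $t$ increases from $-1$ to $1$. Its endpoints are low. By (4.1),
$$\pi\le CH\rho^4\ \text{ on }\mathcal A,\qquad \pi\le CH\rho^6\ \text{ at low states}. \tag{4.2}$$

*Lower bounds.* Along a trajectory put $z_k=A_1^{-k}y_{1,k}$. Both $t$ and the norm take the same values at $z_k$ as at $y_{1,k}$. In the shell,
$$|z_{k+1}-z_k|\le C(|v_k|+|y_{2,k}|)\le C\rho^{-1}\sqrt{\lambda_k},$$
and therefore
$$\lambda_k\ge c\rho\sqrt{U(y_k)}\;|z_{k+1}-z_k|. \tag{4.3}$$

Take an optimal trajectory that starts on $\mathcal A$. By (4.2), its steps in the shell are $O(\rho^{j+4})$, so $t$ changes by $O(\rho^j)$ per step. The trajectory tends to $0$, so it leaves the shell. If it met no low state before its first exit, (4.3) would make its cost at least $cH\rho^3$. This contradicts (4.2).

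Suppose that, before its first exit, it met low states with both signs of $t$. Between them it would travel a distance at least $c\rho^4$ through states with $|t|\le\frac12$. By (4.3) this costs at least $cH\rho^5$. But the remaining cost from the first of these low states is optimal, so it is at most $CH\rho^6$. This is again a contradiction.

*Conclusion.* Let $\mathcal A_\pm$ be the set of points of $\mathcal A$ whose trajectory meets a low state with $\pm t>0$ before leaving the shell. We have shown that these two sets are disjoint and cover $\mathcal A$. Each contains an endpoint. Each is open in $\mathcal A$, because the feedback is continuous. This contradicts the connectedness of $\mathcal A$. ∎

## 5. An Example

In the detectable case, analytic data give convergent series [14, Corollary 3.1.2]. This does not extend to part 1 of Theorem 3.1. Let $\varphi(y)=y/\sqrt{1+y^2}$ and consider
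$$y^+=y+u,\qquad s^+=\tfrac12s,\qquad l=\tfrac12\Delta^2+s^2+sy^4,\qquad \Delta=y+u-\varphi(y).$$
Assumption (A) holds, and $E_c$ is the $y$-axis. With $W=-y^4/8$, the left side of (D) is
$$\tfrac12\Delta^2-\tfrac12y^3\Delta+\tfrac14y^6+s^2+o(\Delta^2+y^6+s^2).$$
The leading terms form a positive definite quadratic form in $(\Delta,y^3,s)$, so $d\le6$. The constant trajectories with $u=s=0$ cost $O(y^6)$ per step, so $d=6$. By Theorem 3.1, $\pi$ is $C^\infty$.

On $s=0$ the optimal closed loop is $y^+=\varphi(y)$, which has zero cost. Its $k$th iterate is $y/\sqrt{1+ky^2}$. Differentiating the DPE in $s$ gives $\pi_s(y,0)=y^4+\frac12\pi_s(\varphi(y),0)$. Hence
$$\pi_s(y,0)=\sum_{k\ge0}2^{-k}\frac{y^4}{(1+ky^2)^2}.$$
This series may be differentiated term by term. The Taylor coefficient of $y^{2j+4}$ has modulus
$$(j+1)\sum_{k\ge0}k^j2^{-k}\ge(j/2)^j .$$
So the data are analytic and the optimal cost is $C^\infty$, but its Taylor series diverges.
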